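\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mh}{\widehat m}
\newcommand{\Rh}{\widehat R}
\newcommand{\Dh}{\widehat\Delta}
\newcommand{\Ph}{\widehat P}
\newcommand{\Fa}{F_{\rm anc}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of Global Convergence for Empirical Risk Minimization\\ in Offline Inverse RL and Dynamic Discrete Choice Models}
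\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the global convergence theorem for GLADIUS, the gradient ascent-descent method of Kang, Yoganarasimhan and Jain for Dynamic Discrete Choice (DDC) models and offline Inverse Reinforcement Learning (IRL). The theorem bounds the empirical risk, the distance to the empirical minimizers, and the population excess risk. We give a short, self-contained proof of all three bounds and of the Polyak-\L{}ojasiewicz (PL) inequality behind them. The proof is built on one vector of moment conditions. Its norm is comparable to that of the gradient, its squared norm is comparable to the excess risk, and it is linear in the distribution of the data. The first two facts give the PL inequality, and the last two give generalization. Neither quadratic growth nor algorithmic stability is needed.
\end{abstract}

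\section{Introduction}

DDC estimation \citep{rust1987} and offline maximum-entropy IRL both seek the reward function behind a record of an agent's decisions. \citet{kyj2025}, henceforth KYJ, cast this task as Empirical Risk Minimization (ERM). Their risk adds a squared Bellman error at anchor actions to the negative log-likelihood of the observed choices. Their algorithm, GLADIUS, minimizes it without fitting a transition model. Their main theorem says that GLADIUS converges globally although the risk is not convex.

The existing proof has several layers. The two terms of the risk are shown to be PL separately, and a further argument prevents their gradients from cancelling. Three outside results are then applied: a convergence theorem for minimax problems, the implication from PL to quadratic growth, and a generalization theorem based on algorithmic stability. This raises a question:
\begin{center}
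\textit{Can all three guarantees be read directly from the structure of the risk?}
\end{center}

\noindent\textbf{Our contributions.} We show that they can.
\begin{itemize}[leftmargin=0.5cm]
\item We write the gradient of the whole risk in terms of a vector of moment conditions. Two uses of the triangle inequality bound that vector by the gradient, which leads to the PL inequality for the sum at once.
\item We bound the distance to the minimizers by adding up the remaining steps of the algorithm. This replaces quadratic growth and allows minimizers that are not unique.
\item We obtain the population bound from the linearity of the moment vector in the data distribution, together with a rank count. This replaces the stability theory.
\end{itemize}
The only outside facts used are textbook ones, such as Taylor's theorem and Pinsker's inequality.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:moments} introduces the moment vector, and Section~\ref{sec:theory} states the guarantees. Appendix~\ref{app:proofs} contains the proofs.

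\section{Related works}\label{sec:related}

Table~\ref{tab:lit} compares the routes to the theorem.

\begin{table}[ht]
\centering\small
\caption{How each part of the convergence theorem is obtained.}\label{tab:lit}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{lYYY}
\toprule
\textbf{Part} & \textbf{KYJ} & \textbf{\citet{kangjang2026}} & \textbf{This paper}\\
\midrule
PL inequality & Termwise bounds, orthogonal splitting, cancellation lemma & Assumed, citing KYJ & One gradient identity\\
Empirical risk & Theorem of \citet{yang2020} & Potential function & Same potential, in closed form\\
Distance & PL implies quadratic growth & Quadratic growth assumed & Sum of the remaining steps\\
Population risk & Cited stability theorem & Stability, and gradients at a population optimum & Linearity and a rank count\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Bellman residual minimization literature}

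We follow the revised version of KYJ, which assumes empirical-output Jacobian conditioning; \citet{kang2026} gives an exposition. We keep two ideas from its proof. One is that shifting all action values at a state leaves the likelihood unchanged, while an $\ell_1$ contraction makes the shift visible to the Bellman term. The other is to bound the KL divergence by the $\chi^2$ divergence.

The closest later work is \citet{kangjang2026}, whose earlier version supplies KYJ's population bound. The current version obtains an excess risk of $O(1/T+1/N)$ after $T$ iterations on $N$ observations, so that rate is not new here. It assumes PL and quadratic growth around a single empirical minimizer. It also observes that giving equal weights to the two terms in the potential of \citet{yang2020} cancels a cross term, and we adopt this choice.

The auxiliary regression that removes the double-sampling bias goes back to \citet{antos2008} and \citet{dai2018}. \citet{leeyang2026} study the geometry of the Bellman residual alone for tabular and linear models.

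\subsection{Optimization and dynamic discrete choice literature}

Transferring a PL inequality through a well-conditioned Jacobian is the method of \citet{liu2022}. The recursion for harmonic stepsizes is classical \citep{chung1954,karimi2016}. So is proving convergence of iterates by summing steps \citep{polyak1963}; see \citet{dereich2021} for stochastic versions. Estimating DDC models from moment conditions is standard \citep{hotz1993,pesendorfer2008}. Here the moments serve only to analyze KYJ's estimator.

\section{Problem set-up and backgrounds}\label{sec:setup}

Consider a Markov decision process with Borel state space $\cS\subseteq\mathbb R^n$, finite action space $\cA$, transition kernel $P$, bounded reward $r$ and discount factor $\beta\in(0,1)$. Each state $s$ has an anchor action $a_s$ with known reward. For bounded $Q:\cS\times\cA\to\mathbb R$, put
\[
V_Q(s)=\log\sum_{a}e^{Q(s,a)},\qquad p_Q(a\mid s)=e^{Q(s,a)-V_Q(s)},
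\]
\[
\delta_Q(s,a,s')=r(s,a)+\beta V_Q(s')-Q(s,a).
\]
The optimal $Q^*$ satisfies $\E_{s'\sim P(s,a)}[\delta_{Q^*}(s,a,s')]=0$, and the expert plays $\pi^*=p_{Q^*}$. Let $d^*$ be the expert's state distribution, and let $m^*$ be the law of $(s,a,s')$ when $s\sim d^*$, $a\sim\pi^*(\cdot\mid s)$ and $s'\sim P(s,a)$. Let $\mh$ be the empirical law of the dataset $\mathcal D=\{(s_i,a_i,s_i')\}_{i=1}^N$. Marginals and conditionals of a law $m$ are written $m(s)$, $m(s,a)$, $m(a\mid s)$, and so on.

We parametrize $Q_\theta$ by $\theta\in\mathbb R^d$ and write $V_\theta,p_\theta,\delta_\theta$ accordingly. The analysis takes place in a closed ball $B_Q\subset\mathbb R^d$. As in KYJ, outputs are bounded: $|r|\le B$ and $|Q_\theta|\le B$ for $\theta\in B_Q$. Hence $p_\theta\ge p_-:=e^{-2B}/|\cA|$. Unmarked norms are Euclidean or operator norms.

\subsection{The ERM-IRL (ERM-DDC) risk}

For a law $m$ of $(s,a,s')$, let $\Psi(s)=\E_m[\delta_Q\mid s,a_s]$ and define
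\[
\mathcal R_m(Q)=\E_m\bigl[-\log p_Q(a\mid s)+\one_{a=a_s}\Psi(s)^2\bigr].
\]
KYJ's population risk is $\mathcal R_{\exp}=\mathcal R_{m^*}$, and their empirical $Q$-objective is $\Rh(\theta)=\mathcal R_{\mh}(Q_\theta)$. Subtracting the entropy $\E_m[-\log m(a\mid s)]$ from $\mathcal R_m(Q_\theta)$ leaves
\begin{equation}\label{eq:gap}
\Delta_m(\theta)=\E_m\Bigl[\KL\bigl(m(\cdot\mid s)\,\|\,p_\theta(\cdot\mid s)\bigr)\Bigr]+\E_m\bigl[\one_{a=a_s}\Psi(s)^2\bigr]\ \ge0 .
\end{equation}
For $m=m^*$ both terms vanish at $Q^*$, so $\Delta_{m^*}(\theta)=\mathcal R_{\exp}(Q_\theta)-\mathcal R_{\exp}(Q^*)$. We write $\Dh=\Delta_{\mh}$, which differs from $\Rh$ by a constant.

\subsection{GLADIUS}

GLADIUS uses an auxiliary function $\zeta_\phi$, with $\phi$ in a closed ball $B_\zeta$ of positive radius, and the objective
\[
f(\theta,\phi)=\E_{\mh}\Bigl[-\log p_\theta(a\mid s)+\one_{a=a_s}\Bigl\{\delta_\theta(s,a,s')^2-\beta^2\bigl(V_\theta(s')-\zeta_\phi(s,a)\bigr)^2\Bigr\}\Bigr].
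\]
The profiled objective, its minimum and its minimizers are
\[
\widehat g_N(\theta)=\max_{\phi\in B_\zeta}f(\theta,\phi),\qquad \widehat g_N^*=\min_{B_Q}\widehat g_N,\qquad \widehat S_N=\argmin_{B_Q}\widehat g_N .
\]
Let $Z$ be the set of pairs $(s,a)$ on which $\zeta_\phi$ is fitted. In KYJ's Algorithm~1 these are all the sampled pairs, while for plain ascent on $f$ they are the sampled anchor pairs. We cover both cases. For $z\in Z$ put
\[
e_z(\theta,\phi)=\beta\sqrt{\mh(z)}\,\bigl(\zeta_\phi(z)-\E_{\mh}[V_\theta(s')\mid z]\bigr),\qquad
F=\sum_{z\in Z}e_z^2,\qquad \Fa=\sum_{z=(s,a_s)\in Z}e_z^2 .
\]
Up to a term free of $\phi$, $F$ is the least-squares loss for $\zeta_\phi$. Given $(s,a)$, the variables $\delta_\theta$ and $\beta(V_\theta(s')-\zeta_\phi(s,a))$ have the same variance. These variances cancel in $f$, so
\begin{equation}\label{eq:split}
f=\Rh-\Fa,\qquad 0\le\Fa\le F .
\end{equation}

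For $t=0,1,\dots$, the algorithm performs the updates
\[
\phi_{t+1}=\phi_t-\kappa\eta_t\,G_t^\phi,\qquad \theta_{t+1}=\theta_t-\eta_t\,G_t^\theta ,
\]
with constant factors absorbed into the stepsizes. Let $\E_t$ denote expectation given $\mathcal D$ and the iterations before $t$. The minibatch gradients satisfy
\begin{equation}\label{eq:oracle}
\E_tG_t^\phi=\nabla_\phi F(\theta_t,\phi_t),\qquad
\E_tG_t^\theta=\E_t\nabla_\theta f(\theta_t,\phi_{t+1}),\qquad
\E_t\|G_t^\phi\|^2,\ \E_t\|G_t^\theta\|^2\le G^2 ,
\end{equation}
and we use nothing else about them.\footnote{KYJ reuse the ascent batch for the likelihood term. That term does not involve $\phi$, so \eqref{eq:oracle} still holds. The proof also applies to simultaneous updates and to the opposite order, since these satisfy \eqref{eq:step} below.}

\section{Moment form of the risk}\label{sec:moments}

\begin{defn}[Moment vector]
For a finitely supported law $m$, let $h_m(\theta)=(\sigma,u)$, where
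\[
\sigma(s,a)=m(s)\,p_\theta(a\mid s)-m(s,a),\qquad
u(s)=\sum_{s'}m(s,a_s,s')\,\delta_\theta(s,a_s,s') .
\]
Let $w_m$ be the smallest positive value of $m(s,a)$.
\end{defn}

\noindent Thus $u(s)=m(s,a_s)\Psi(s)$. Because the moments use joint rather than conditional probabilities, $h_m$ is linear in $m$.

\begin{lem}[Moments and risk]\label{lem:risk}
For finitely supported laws $m,m'$ and $\theta\in B_Q$,
\[
p_-w_m\,\Delta_m(\theta)\le\|h_m(\theta)\|_1^2\le3\Delta_m(\theta),\qquad
\|h_m(\theta)-h_{m'}(\theta)\|_1\le(2+\|\delta_\theta\|_\infty)\,\|m-m'\|_1 .
\]
\end{lem}

Let $\cX$ be the set of states that occur in $\mathcal D$ as some $s_i$ or $s_i'$, and let $M=|\cX||\cA|$. The objective $\Rh$ depends on $\theta$ only through the outputs $q=(Q_\theta(s,a))_{(s,a)\in\cX\times\cA}\in\mathbb R^M$. Let $\Gamma$ be its gradient with respect to $q$.

\begin{lem}[Moments and gradient]\label{lem:grad}
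For every $\theta\in B_Q$,
\[
\tfrac25(1-\beta)\,\|h_{\mh}(\theta)\|_1\le\|\Gamma\|_1\le4\,\|h_{\mh}(\theta)\|_1 .
\]
\end{lem}

\section{Theoretical guarantees for GLADIUS}\label{sec:theory}

\subsection{Empirical PL conditions}

A function $g$ on a ball has \emph{PL constant} $\mu>0$ if $\frac12\|\nabla g\|^2\ge\mu(g-\min g)$ on that ball. Let $J_Q=D_\theta q$, and let $J_\zeta$ be the Jacobian of $\phi\mapsto(\zeta_\phi(z))_{z\in Z}$. The following is KYJ's Assumption~5.

\begin{asmp}[Empirical Jacobian conditioning]\label{ass:jac}\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item The outputs $Q_\theta(z)$, $z\in\cX\times\cA$, and $\zeta_\phi(z)$, $z\in Z$, are $C^2$ on $B_Q$ and $B_\zeta$. They and their first two derivatives are bounded in norm by $B$.
\item $J_QJ_Q^\top\succeq\mu_QI$ on $B_Q$ and $J_\zeta J_\zeta^\top\succeq\mu_\zeta I$ on $B_\zeta$, where $\mu_Q,\mu_\zeta>0$.
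\item The iterates stay in $B_Q\times B_\zeta$. For each $\theta\in B_Q$, the ball $B_\zeta$ contains an unconstrained minimizer of $F(\theta,\cdot)$.
\end{enumerate}
\end{asmp}

\noindent Part (iii) spells out what we use of KYJ's requirement that the balls contain the iterates and the empirical minimizers. Their identification of $\widehat g_N$ with $\Rh$ rests on the same reading. We do not need their realizability assumption.

\begin{thm}[Empirical PL guarantees]\label{thm:pl}
Under Assumption~\ref{ass:jac}(i)--(ii), on $B_Q\times B_\zeta$,
\[
\frac{2(1-\beta)^2\mu_Q\,p_-w_{\mh}}{25M}\,\Dh\le\frac12\|\nabla\Rh\|^2\le24B^2\Dh,
\qquad
2\beta^2\mu_\zeta w_{\mh}\,F\le\frac12\|\nabla_\phi F\|^2 .
\]
In particular, since $\Dh\ge0$ and $F\ge0$, both $\Rh$ and $F(\theta,\cdot)$ satisfy the PL condition.
\end{thm}

\noindent This contains KYJ's Theorem~11. The minimizer in Assumption~\ref{ass:jac}(iii) is stationary, so $F$ vanishes there. With \eqref{eq:split}, this gives
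\begin{equation}\label{eq:profile}
\min_{\phi\in B_\zeta}F(\theta,\phi)=0\quad\text{and}\quad\widehat g_N(\theta)=\Rh(\theta)\qquad\text{for all }\theta\in B_Q .
\end{equation}

\subsection{Global convergence of GLADIUS}

Let $\mu_1$ be any PL constant of $\Rh$, and let $\mu_2$ be any PL constant common to the functions $F(\theta,\cdot)$, $\theta\in B_Q$. Let $\ell\ge\max\{\mu_1,\mu_2\}$ be a smoothness constant. We need only that it bounds the mixed derivatives $\nabla^2_{\theta\phi}f$ and $\nabla^2_{\theta\phi}F$ on $B_Q\times B_\zeta$.

\begin{asmp}[Stepsizes]\label{ass:step}
$\eta_t=c_1/(c_2+t)$, where $c_1>1/\mu_1$ and $c_2>0$, and $\kappa\ge2\ell^2/\mu_2^2$.
\end{asmp}

\noindent KYJ take their stepsizes from Theorem~3.3 of \citet{yang2020}. There $\mu_1,\mu_2\le\ell$, $c_1>2/\mu_1$, $\kappa=18\ell^2/\mu_2^2$ and $c_2$ is large, so Assumption~\ref{ass:step} holds. The next bound is immediate with an unspecified constant. We compute the constant in order to cover exactly this value of $\kappa$.

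\begin{lem}[Effect of the regression error]\label{lem:mismatch}
Under Assumption~\ref{ass:jac}, both $\|\nabla_\theta F\|^2$ and $\|\nabla_\theta\Fa\|^2$ are at most $(2\ell^2/\mu_2)F$ on $B_Q\times B_\zeta$.
\end{lem}

A population bound also requires a sampling model, which KYJ leave implicit. A weak one suffices.

\begin{asmp}[Sampling]\label{ass:data}
For each fixed Borel set $A$ of triples, $\E[(\mh(A)-m^*(A))^2]=O(1/N)$.
\end{asmp}

\noindent This holds for independent draws from $m^*$, the model in \citet{kang2026}. By summing covariances, it also holds for stationary data with marginal $m^*$ and summable strong mixing coefficients.

\begin{thm}[Global convergence of GLADIUS]\label{thm:main}
Fix a dataset for which Assumptions~\ref{ass:jac} and~\ref{ass:step} hold. There is a constant $\nu$, depending only on $|\cA|,B,G,\ell,\mu_1,\kappa,c_1,c_2$, such that for all $T\ge0$,
\begin{align}
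\E\bigl[\widehat g_N(\theta_T)-\widehat g_N^*\bigm|\mathcal D\bigr]&\le\frac{\nu}{c_2+T},\label{eq:A}\\
\E\bigl[\operatorname{dist}(\theta_T,\widehat S_N)^2\bigm|\mathcal D\bigr]&\le\frac{\nu}{c_2+T}.\label{eq:B}
\end{align}
Now let the data satisfy Assumption~\ref{ass:data}. Let $\cG$ be any event, determined by $\mathcal D$, on which Assumptions~\ref{ass:jac} and~\ref{ass:step} hold with given values of these constants. Then
\begin{equation}\label{eq:C}
\E\Bigl[\one_{\cG}\bigl(\mathcal R_{\exp}(Q_{\theta_T})-\mathcal R_{\exp}(Q^*)\bigr)\Bigr]\le C_*\Bigl(\frac1{c_2+T}+\frac1N\Bigr),
\end{equation}
where $C_*$ is a problem-dependent constant that does not depend on $N$ or $T$.
\end{thm}

\noindent This contains KYJ's main result, their Theorem~12. Its first two bounds are \eqref{eq:A} and \eqref{eq:B}, with $\gamma_0=c_2$ and $c_{\rm qg}=1$ in their notation. Its third takes the assumptions to hold surely, so that $\one_\cG=1$. It bounds the excess risk by $O((c_2+T)^{-\alpha})+O(1/N)+\nu/(\gamma_0+T)$, with $\alpha\le1/2$ and problem-dependent constants, and this follows from \eqref{eq:C}.

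KYJ's Theorem~13 follows too. It assumes that the mean squared error of $Q_\theta$ is at most a constant times the excess risk. Then \eqref{eq:C} gives a root mean squared error of $O(T^{-1/2}+N^{-1/2})$.

\begin{rem}[Scope of the hypotheses]\label{rem:scope}
Confinement of the iterates is assumed here, as it is in KYJ, and it is restrictive. The proof shows that it forces $\min_{B_Q}\Dh=0$. By \eqref{eq:gap}, every action must then have been observed at each state $s_i$. For independent data and $|\cA|\ge2$ this fails with positive probability, and it fails almost surely if $d^*$ has no atoms. This is why we prove \eqref{eq:C} on a general event $\cG$. Theorem~\ref{thm:pl} is not subject to this restriction.
\end{rem}

\section{Conclusion}

The gradient and the excess risk of the ERM-IRL (ERM-DDC) objective are both controlled by one vector of moments that is linear in the data distribution. Together with a standard descent recursion, this yields every part of the global convergence theorem for GLADIUS. The proof also shows how much the hypotheses ask of the sample. A convergence guarantee for atomless state distributions will need different ones.

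\appendix
\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:risk}}

For probability vectors $\pi$ and $p$ with $p\ge p_-$, Pinsker's inequality and $\log x\le x-1$ give
\[
\tfrac12\|\pi-p\|_1^2\le\KL(\pi\|p)\le\sum_a\frac{(\pi_a-p_a)^2}{p_a}\le\frac{\|\pi-p\|^2}{p_-}.
\]
Call the two terms of \eqref{eq:gap} $\Delta'$ and $\Delta''$. Apply the display at each state, and use Jensen's inequality for the lower bounds:
\[
\tfrac12\|\sigma\|_1^2\le\Delta'\le\sum_{s,a}\frac{\sigma(s,a)^2}{p_-\,m(s)},\qquad
\|u\|_1^2\le\Delta''=\sum_s\frac{u(s)^2}{m(s,a_s)},
\]
where terms with zero denominator are omitted. Each remaining denominator is at least $p_-w_m$, so $p_-w_m\Delta_m\le\|h_m\|^2\le\|h_m\|_1^2$. Also $\|h_m\|_1\le\sqrt{2\Delta'}+\sqrt{\Delta''}\le\sqrt{3\Delta_m}$. Finally, $h_m$ is linear in $m$ and has $\ell_1$ norm at most $2+\|\delta_\theta\|_\infty$ when $m$ is a point mass. \qed

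\subsection{Proof of Lemma~\ref{lem:grad}}

Write $h_{\mh}=(\sigma,u)$. Let $\Ph(s,s')=\mh(s'\mid s,a_s)$, with a zero row when $\mh(s,a_s)=0$, so that $\|u\Ph\|_1\le\|u\|_1$. Since $\partial V_\theta(s)/\partial q(s,a)=p_\theta(a\mid s)$, differentiating $\Rh$ gives
\[
\Gamma(s,a)=\sigma(s,a)+2\beta\,p_\theta(a\mid s)\,(u\Ph)(s)-2\,\one_{a=a_s}u(s).
\]
Hence $\|\Gamma-\sigma\|_1\le2(1+\beta)\|u\|_1$, which proves the upper bound. Summing the identity over $a$ removes $\sigma$ and leaves $2(\beta u\Ph-u)(s)$. Thus $\|\Gamma\|_1\ge2(1-\beta)\|u\|_1$, and
\[
\|\sigma\|_1+\|u\|_1\le\|\Gamma\|_1+(3+2\beta)\|u\|_1\le\frac{5}{2(1-\beta)}\|\Gamma\|_1 .
\]
This is the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:pl}}

Since $\nabla\Rh=J_Q^\top\Gamma$, we have $(\mu_Q/M)\|\Gamma\|_1^2\le\|\nabla\Rh\|^2\le B^2\|\Gamma\|_1^2$. Lemmas~\ref{lem:grad} and~\ref{lem:risk} now give the bounds for $\Rh$. Similarly, $\nabla_\phi F=2\beta J_\zeta^\top\bigl(\sqrt{\mh(z)}\,e_z\bigr)_{z\in Z}$ has squared norm at least $4\beta^2\mu_\zeta w_{\mh}F$. \qed

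\subsection{Proof of Lemma~\ref{lem:mismatch}}

Fix $\theta$. By \eqref{eq:profile}, the vector $e=(e_z)_{z\in Z}$ vanishes at some $\phi^*\in B_\zeta$. Let $E=D_\phi e(\theta,\phi^*)$. Apply the PL inequality for $F$ at $\phi^*+\varepsilon y$, divide by $\varepsilon^2$ and let $\varepsilon\downarrow0$. This gives $2\|E^\top Ey\|^2\ge\mu_2\|Ey\|^2$ for every $y$ pointing into the ball, and hence for every $y$ by symmetry and continuity. Since $E$ is surjective by Assumption~\ref{ass:jac}(ii),
\begin{equation}\label{eq:E}
EE^\top\succeq\tfrac12\mu_2I .
\end{equation}
Now $e$ is a function of $\phi$ minus a function of $\theta$, so $\nabla_\theta F=Ye$ for a matrix $Y$ that does not depend on $\phi$. The mixed derivative of $F$ at $\phi^*$ is $YE$. Therefore $\frac12\mu_2YY^\top\preceq YEE^\top Y^\top\preceq\ell^2I$, and $\|Ye\|^2\le(2\ell^2/\mu_2)F$ for every $\phi\in B_\zeta$. The same argument applies to $\Fa$, whose mixed derivative is that of $-f$. \qed

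\subsection{Proof of Theorem~\ref{thm:main}}

Below, $C$ and $C_0$ depend only on the constants listed for $\nu$, and $C$ may change from line to line. In the first two parts, expectations are conditional on $\mathcal D$.

\subsubsection*{1. Empirical optimization error}

Put $x_t=(\theta_t,\phi_t)$, $v=(\nabla_\theta f,\kappa\nabla_\phi F)$ and $v_t=\E_t(G_t^\theta,\kappa G_t^\phi)$. By \eqref{eq:oracle},
\begin{equation}\label{eq:step}
x_{t+1}=x_t-\eta_t(v_t+\xi_t),\qquad\E_t\xi_t=0,\qquad\E_t\|v_t+\xi_t\|^2\le C,\qquad\|v_t-v(x_t)\|\le C\eta_t .
\end{equation}
The last bound holds because $\|v_t-v(x_t)\|\le\ell\,\E_t\|\phi_{t+1}-\phi_t\|$.

Take the potential $W=\Dh+F\ge0$. It is built from averages of smooth functions of the outputs, so $W$ and its first two derivatives are bounded by $C$ on the convex set $B_Q\times B_\zeta$. For any vectors $\mathbf a,\mathbf b,\mathbf c$,
\[
2\langle\mathbf a+\mathbf b,\mathbf a-\mathbf c\rangle=\|\mathbf a+\mathbf b-\mathbf c\|^2+\|\mathbf a\|^2-\|\mathbf b\|^2-\|\mathbf c\|^2 .
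\]
Combining this with \eqref{eq:split}, Lemma~\ref{lem:mismatch}, the PL inequality for $F$ and Assumption~\ref{ass:step}, we get
\begin{align*}
\langle\nabla W,v\rangle&=\langle\nabla\Rh+\nabla_\theta F,\ \nabla\Rh-\nabla_\theta\Fa\rangle+\kappa\|\nabla_\phi F\|^2\\
&\ge\tfrac12\|\nabla\Rh\|^2+\bigl(2\kappa\mu_2-2\ell^2/\mu_2\bigr)F\ \ge\ \tfrac12\|\nabla\Rh\|^2+\mu_1F .
\end{align*}
Taylor's theorem and \eqref{eq:step} then give
\begin{equation}\label{eq:descent}
\E_tW(x_{t+1})\le W(x_t)-\eta_t\Bigl(\tfrac12\|\nabla\Rh(\theta_t)\|^2+\mu_1F(x_t)\Bigr)+C_0\eta_t^2 .
\end{equation}
Take expectations and sum over $t$. Since $W\ge0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, we must have $\min_{B_Q}\|\nabla\Rh\|=0$. Theorem~\ref{thm:pl} gives $\min_{B_Q}\Dh=0$, so by \eqref{eq:profile},
\[
\Dh=\Rh-\min_{B_Q}\Rh=\widehat g_N-\widehat g_N^* .
\]
The PL inequality for $\Rh$ now turns \eqref{eq:descent} into $\E W(x_{t+1})\le(1-\mu_1\eta_t)\,\E W(x_t)+C_0\eta_t^2$.

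Let $k=\mu_1c_1>1$, and choose $\nu$ at least as large as $C_0c_1^2/(k-1)$ and $(c_2+k+1)\sup W$. We claim that
\begin{equation}\label{eq:rate}
\E W(x_t)\le\nu/(c_2+t).
\end{equation}
This is clear for $t=0$. Suppose it holds at $t$, and put $\tau=c_2+t$. If $\tau<k$, it holds at $t+1$ because $\nu/(\tau+1)\ge\sup W$. Otherwise,
\[
\E W(x_{t+1})\le\Bigl(1-\frac k\tau\Bigr)\frac\nu\tau+\frac{(k-1)\nu}{\tau^2}=\frac{\nu(\tau-1)}{\tau^2}\le\frac{\nu}{\tau+1}.
\]
This proves \eqref{eq:rate}, and \eqref{eq:A} follows because $\Dh\le W$.

\subsubsection*{2. Distance to the empirical minimizers}

We have $\|\nabla\Rh\|^2\le C\Dh$ by Theorem~\ref{thm:pl}, and $\|\nabla F\|^2,\|\nabla\Fa\|^2\le CF$ by Cauchy--Schwarz. Thus $\|v\|^2\le CW$, and \eqref{eq:step} and \eqref{eq:rate} give $\|v_t\|_{L^2}\le C(c_2+t)^{-1/2}$. The martingale differences $\xi_t$ are orthogonal in $L^2$. So for $U>T$,
\[
\|x_U-x_T\|_{L^2}\le\sum_{t\ge T}\eta_t\|v_t\|_{L^2}+\Bigl(C\sum_{t\ge T}\eta_t^2\Bigr)^{1/2}\le\frac{C}{\sqrt{c_2+T}} .
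\]
Hence $x_t$ converges in $L^2$ to some $x_\infty=(\theta_\infty,\phi_\infty)\in B_Q\times B_\zeta$, with $\E\|\theta_T-\theta_\infty\|^2\le C/(c_2+T)$. Since $W$ is Lipschitz, \eqref{eq:rate} gives $\E W(x_\infty)=0$. Therefore $\theta_\infty\in\widehat S_N$ almost surely. This proves \eqref{eq:B} after enlarging $\nu$.

\subsubsection*{3. Population excess risk}

Suppose first that $m^*$ has finite support $\Omega$. Lemma~\ref{lem:risk} gives, for all $\theta\in B_Q$ at once,
\[
p_-w_{m^*}\Delta_{m^*}(\theta)\le2\|h_{\mh}(\theta)\|_1^2+2\|h_{m^*}(\theta)-h_{\mh}(\theta)\|_1^2\le6\Dh(\theta)+C\|\mh-m^*\|_1^2 .
\]
Assumption~\ref{ass:data}, applied to the points of $\Omega$ and to its complement, gives $\E\|\mh-m^*\|_1^2=O(1/N)$. Set $\theta=\theta_T$, multiply by $\one_\cG$, take expectations and use \eqref{eq:A}. This yields \eqref{eq:C}.

Suppose instead that $m^*$ has infinite support. Fix disjoint Borel sets $A_0,\dots,A_{d^2}$ of positive $m^*$-measure. On $\cG$ the $M\times d$ matrix $J_Q$ has full row rank, so $M\le d$. The data then contain at most $|\cX|^2|\cA|\le d^2$ distinct triples, and must miss some $A_j$. By Markov's inequality and Assumption~\ref{ass:data},
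\[
\mathbb P(\cG)\le\sum_{j=0}^{d^2}\frac{\E\bigl[(\mh(A_j)-m^*(A_j))^2\bigr]}{m^*(A_j)^2}=O(1/N).
\]
Since $\Delta_{m^*}\le C$ on $B_Q$, \eqref{eq:C} follows in this case too. \qed

\begin{rem}[Parametrizations that grow with $N$]
The constant $C_*$ depends on the sampling law and, in the second case, on $d$. The dependence on $d$ can be replaced by dependence on $\mu_2$ when $d^*$ is a discounted occupancy measure, as in KYJ, or a stationary law. The law of $s'$ is then absolutely continuous with respect to $d^*$, so the second case arises only if $d^*$ has infinite support. The diagonal of \eqref{eq:E} gives $\mh(z)\ge\mu_2/(2B^2)$ for all $z\in Z$, and by Remark~\ref{rem:scope} the set $Z$ contains the anchor pair of each $s_i$. So on $\cG$ there are at most $2B^2/\mu_2$ distinct states $s_i$, and the same count applies with disjoint sets of states. Thus \eqref{eq:C} holds uniformly over parametrizations that share $\mu_2$ and the constants listed in Theorem~\ref{thm:main}.
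\end{rem}

\end{document}
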